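# Optimal clustering of functional data by nonlinear and additive principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately two equally likely hidden classes can be recovered from $n$ unlabeled observations of $p$ random functions. The functions are independent within each class, and their distributions are unknown and nonparametric. The minimax proportion of misclassified subjects is shown to be $\exp\{-(1+o(1))I/2\}$, where $I$ is given by an explicit variational formula in the eigenvalues of the marginal kernel covariance operators. The formula connects the Chernoff exponent, Pinsker's estimation filter and the Ermakov–Ingster testing constant, and it gives sharp thresholds for consistent and for exact recovery. The rate is attained by thresholding a robust version of the first nonlinear additive functional principal component, computed from spectrally reweighted kernels. The weights and the bandwidths are selected without labels by a penalized maximum-variance rule. No other procedure has a better exponent, even if it is given the marginal distributions and the labels of all the other subjects.

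*AMS 2010 subject classifications:* 46E22, 62G20, 62H25, 62H30

*Keywords:* Clustering; Functional data analysis; Minimax risk; Nonparametric mixture; Principal component analysis; Reproducing kernel Hilbert space

## 1. Introduction

Many studies record a large number of curves on each subject, such as one signal per electrode or one time course per brain region. A basic question about such data is whether the subjects fall into groups. The difference between the groups may be absent from the means and covariances, and it may be too faint to be seen in any single curve. Evidence must then be pooled across the curves, without labels and without a parametric model.

Principal component analysis (PCA) is the usual tool for this purpose. Kernel PCA [19] maximizes $\operatorname{var}[\phi(X)]$ over the unit ball of a reproducing kernel Hilbert space (RKHS). For a vector $X=(X^1,\ldots,X^p)$ of random functions, Song and Li [21] proposed nonlinear additive functional PCA (NAFPCA), in which

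$$\phi(X)=\phi_1(X^1)+\cdots+\phi_p(X^p).$$

See [24] for a related additive method. Song and Li tuned the kernels by maximizing the variance of the leading components, and in their experiments these components separate hidden classes that linear functional PCA misses. Their theory describes the convergence of the sample components to the population components. It leaves open when the components reveal the classes, whether another method could do better, and how the kernels should be chosen to that end.

Sharp answers to such questions are known for parametric mixtures. For two spherical Gaussian classes in $\mathbb R^d$ with means $\pm\theta$, Ndaoud [15] showed that the difficulty is governed by $|\theta|^4/(|\theta|^2+d/n)$. Spectral methods are optimal in Gaussian mixtures [1,14], and Chernoff exponents for other parametric families are obtained in [7]. For sub-Gaussian mixtures, including mixtures in a Hilbert space, there are exponential bounds with unspecified constants [1,10]. Sufficient conditions for the success of kernel spectral clustering are given in [5,18,20].

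For nonparametric mixtures of product distributions, the literature has concentrated on identification and estimation with $p$ fixed [2,12,22]. A sharp nonparametric clustering exponent is known for weighted networks [25]. There the unknown densities are shared by all the edges, and learning them does not affect the exponent. In our problem each of the $p$ functions has its own unknown distributions, and the cost of learning them can dominate.

In this paper we find the exact exponent for a balanced nonparametric mixture of two product distributions. Let $\delta^2$ be the average separation of the classes per function, $L$ a bound on the smoothness of their difference, and $\lambda_j$ the eigenvalues of the marginal kernel covariance operators. Put

$$w_{A,t}(\lambda)=1-\sqrt{1-A(1-t/\lambda)_+},\qquad I=p\sup_{0\le A\le1,\ t>0}\Big\{A(\delta^2-tL^2)-\frac1n\sum_j w_{A,t}(\lambda_j)^2\Big\},\tag{1}$$

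with $w_{A,t}(0)=0$. Under the assumptions stated below, consistent clustering is possible if and only if $I\to\infty$. The minimax error is then $\exp\{-(1+o(1))I/2\}$ throughout the range $I=O(\log n)$, and exact recovery sets in at $I=2\log n$. A reweighted NAFPCA attains these limits in polynomial time, without knowledge of $\delta$, $L$, the eigenvalues or the marginal distributions.

The weights in (1) join two classical solutions. At $A=1$ they are Pinsker's filter for estimation [17]. As $A\to0$ they become proportional to the weights of Ermakov and Ingster for testing [8,13]. Spectral reweighting is also what makes kernel two-sample tests rate-optimal [11].

Section 2 defines the model and studies (1). Section 3 describes the procedure, and Section 4 proves the upper and lower bounds. Section 5 gives explicit thresholds and shows that unweighted components can fail. Section 6 concludes.

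## 2. Population-level development

For $i\in\{1,\ldots,p\}$, let $\mathscr H_i$ be a separable Hilbert space, let $\kappa_i$ be a continuous positive definite kernel on $\mathscr H_i$ with $\kappa_i(x,x)\le1$, and let $\mathfrak M_i$ be its RKHS. The main example is $\kappa_i(x,x')=\exp(-\gamma_i\|x-x'\|^2)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

The label $Z$ is uniform on $\{-1,1\}$. Given $Z$, the random elements $X^i\in\mathscr H_i$ are independent. Each $X^i$ may itself be a group of dependent curves. Let $\mu_i$ be the distribution of $X^i$, and let $g_i(x)=E(Z\mid X^i=x)$. By Bayes' rule,

$$P(X^i\in dx\mid Z=z)=\{1+zg_i(x)\}\,\mu_i(dx).\tag{2}$$

Conversely, any $\mu_i$ and $g_i$ with $|g_i|\le1$ and $\int g_i\,d\mu_i=0$ define such a model. Let $\Sigma_i$ be the covariance operator on $\mathfrak M_i$, so that $\langle h,\Sigma_ih\rangle=\operatorname{var}[h(X^i)]$.

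Fix $L>0$ and a summable sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\lambda_1>0$.

**Definition 1.** The class $\mathcal P(\delta,L)$ consists of the models (2) such that

1. the $j$th eigenvalue of $\Sigma_i$ is at most $\lambda_j$, for all $i$ and $j$;
2. $g_i=h_i-Eh_i(X^i)$, where $h_i\in\mathfrak M_i$ and $\sum_i\|h_i\|^2\le pL^2$;
3. $\sum_iE[g_i(X^i)^2]\ge p\delta^2$.

The quantity $E[g_i(X^i)^2]$ is, up to constant factors, the squared Hellinger distance between the two conditional distributions of $X^i$. The marginals need not be equal, and the signal may be distributed over the functions in any way.

Let $(X_a,Z_a)$, $a\in\{1,\ldots,n\}$, be independent copies of $(X,Z)$, of which only the $X_a$ are observed. The loss of an estimator $\hat Z$ and the minimax risk are

$$\operatorname{err}(\hat Z)=\min_{\omega=\pm1}\frac1n\#\{a:\hat Z_a\ne\omega Z_a\},\qquad R_n=\inf_{\hat Z}\sup_{\mathcal P(\delta,L)}E[\operatorname{err}(\hat Z)].$$

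Let $K(t)=\#\{j:\lambda_j>t\}$. We make two assumptions throughout.

**Assumption 1.** There is a constant $C$ such that $K(t/2)\le CK(t)$ for all small $t>0$.

**Assumption 2.** As $n\to\infty$, we have $p\to\infty$, $\log p=O(\log n)$, $\delta\to0$ and $n\delta^2/(\log n)^4\to\infty$.

Assumption 1 covers polynomial decay, exponential decay and finite rank. Assumption 2 allows $\delta^2$ to be far below the risk of estimating one $g_i$ from labeled data.

The following calculation motivates (1). Let $\theta_{ij}$ be the coefficients of $g_i$ in the standardized eigenfunctions of $\Sigma_i$. Suppose that they are estimated with variance $1/n$ and multiplied by weights $w_{ij}$, giving functions $f_i$. Then $\sum_iE(2Zf_i-f_i^2)$ equals

$$\sum_{i,j}(2w_{ij}-w_{ij}^2)\theta_{ij}^2-\frac1n\sum_{i,j}w_{ij}^2.$$

We shall see that this is twice an attainable error exponent. The weights in (1) solve $2w-w^2=A(1-t/\lambda)_+$, which makes the first sum at least $pA(\delta^2-tL^2)$ on the whole class.

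Write $J(\delta^2,L^2)$, or simply $J$, for the supremum in (1), so that $I=pJ$. Let $\chi(v)=nv^2/(1+nv)$.

**Lemma 1.** *(i) $J$ is the infimum of $v_0+\sum_j\chi(v_j)$ over finitely supported nonnegative sequences with*

$$v_0+\sum_jv_j\ge\delta^2,\qquad\sum_jv_j/\lambda_j\le L^2,$$

*where the sums run over $j\ge1$ with $\lambda_j>0$.*

*(ii) $J\le\delta^2$ and $J\asymp\min\{\delta^2,\ n\delta^4/K(\delta^2)\}$.*

*(iii) For large $n$, if $|x-1|\le\eta$ and $|y-1|\le\eta$ with $\eta\le1/4$, then $|J(x\delta^2,yL^2)/J-1|\le C\eta$.*

**Proof of Lemma 1.** The function $\chi$ is convex, with $\chi'(v)=1-(1+nv)^{-2}$. Hence, for $x\le1$,

$$\inf_{v\ge0}\{\chi(v)-xv\}=-\big(1-\sqrt{1-x_+}\big)^2/n.$$

The program in (i) is convex, has two constraints, and is strictly feasible, so it has no duality gap. Let $A,B\ge0$ be the multipliers. Minimizing the Lagrangian over $v_0$ forces $A\le1$. Minimizing over the other variables and writing $B=At$ gives the expression in (1). The case $B=0$ is the limit $t\downarrow0$, and $A=0$ gives no positive value. This proves (i).

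Taking $v_0=\delta^2$ gives $J\le\delta^2$. Spreading the mass $\delta^2$ equally over the indices with $\lambda_j>\delta^2/L^2$ gives $J\le n\delta^4/K(\delta^2/L^2)$. Conversely, take $t=\delta^2/(2L^2)$ and use $w_{A,t}\le A$ to obtain

$$J\ge\max_{0\le A\le1}\{A\delta^2/2-A^2K(t)/n\}\ge\min\{\delta^2/4,\ n\delta^4/(16K(t))\}.$$

Assumption 1 now gives (ii).

The function $(x,y)\mapsto J(x\delta^2,yL^2)/J$ is nonnegative and convex. By the bounds just proved, it is uniformly bounded on $[1/2,2]^2$. It is therefore uniformly Lipschitz on $[3/4,5/4]^2$, which is (iii). □

## 3. Sample-level implementation

Put

$$\ell=\log n,\qquad\epsilon=1/\ell,\qquad t_0=\ell^4/n.$$

Divide the subjects into $\lceil\ell\rceil$ folds of nearly equal size. Each fold serves once as the *test fold*. The next fold in cyclic order is then the *pilot fold*, and the remaining $N=\{1-O(\epsilon)\}n$ subjects form the *training set*. We describe one such round.

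### 3.1. Coordinates from the marginal components

Let $\hat m_i$ and $\hat\Sigma_i$ be the empirical mean and covariance operator of $\kappa_i(\cdot,X^i)$ in the pilot fold. Retain the eigenpairs $(\hat\lambda_{ij},\hat\phi_{ij})$ of $\hat\Sigma_i$ with $\hat\lambda_{ij}>t_0$, and define

$$\Phi_{ij}(x)=\hat\lambda_{ij}^{-1/2}\langle\hat\phi_{ij},\kappa_i(\cdot,x^i)-\hat m_i\rangle.$$

Collect these coordinates into blocks $\Phi_i(x)$, and the blocks into a vector $\Phi(x)\in\mathbb R^d$. Since $\kappa_i(x,x)\le1$, we have $d\le p/t_0$ and $|\Phi_i(x)|^2\le4/t_0$.

### 3.2. Weighted additive kernels

A weight vector $u\in[0,1]^d$ defines the additive kernel

$$k_u(x,x')=\sum_{i=1}^p\sum_ju_{ij}\Phi_{ij}(x)\Phi_{ij}(x').$$

As in [1,15], we discard the diagonal of its Gram matrix. We center the remaining entries by the method of Székely and Rizzo [23]. For a symmetric $N\times N$ matrix $M$ with zero diagonal, let $\mathcal U(M)$ have zero diagonal and off-diagonal entries $M_{ab}-c_a-c_b$, where

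$$c_a=\frac{(M\mathbf 1)_a}{N-2}-\frac{\mathbf 1^{\mathsf T}M\mathbf 1}{2(N-1)(N-2)}.$$

The map $\mathcal U$ is linear, satisfies $\mathcal U(M)\mathbf 1=0$, and annihilates every matrix whose off-diagonal entries have the form $x_a+x_b$. Since $|(c_a)_a|\le C\|M\|/\sqrt N$, it also satisfies $\|\mathcal U(M)\|\le C\|M\|$.

Write $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. Define $G_u=\mathcal U[\operatorname{off}\{k_u(X_a,X_b)\}]$, where $a$ and $b$ range over the training set.

### 3.3. Selection of the tuning parameters

Let $A$ and $t$ range over the grid $\{e^{-k\epsilon}:k=0,1,\ldots\}\cap[1/n,1]$, subject to $t\ge t_0$. Each pair gives a candidate $w$ with entries $w_{ij}=w_{A,t}(\hat\lambda_{ij})$. We select the candidate $\hat w$ that maximizes

$$\Lambda(w)=\frac{\lambda_{\max}(G_{2w-w^2})}N-(1+\sqrt\epsilon)D(w)-D(w)^{2/3},\qquad D(w)=\frac1N\sum_{i,j}w_{ij}^2.\tag{3}$$

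Here $w^2$ is the entrywise square. The first term is the variance of a leading component, as in the rule of [21]. The penalty $D(w)$ is the cost of estimating its loadings, and the two smaller terms guard against random fluctuations.

### 3.4. Assignment of the labels

Let $y$ be a leading eigenvector of $G_{\hat w}$ with $|y|^2=N$. Put

$$\beta=\operatorname{diag}(\hat w)\,\frac1N\sum_ay_a\Phi(X_a),\qquad f_i(x)=\beta_i^{\mathsf T}\Phi_i(x).$$

Thus $f_1+\cdots+f_p$ is the estimated first principal component for the kernel $k_{\hat w}$. We temper its summands by setting $\psi_i=\operatorname{arsinh}f_i$, which is an influence function of the kind introduced by Catoni [4]. Define

$$S=\sum_i\psi_i,\qquad S_+=\sum_i(1-e^{-\psi_i}),\qquad S_-=\sum_i(e^{\psi_i}-1).$$

Let $m$ be the size of the test fold. Let $\hat\tau$ be the average of the $\lceil m/4\rceil$th largest value of $S_+$ and the $\lceil m/4\rceil$th smallest value of $S_-$ in that fold. A test subject receives the label

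$$\hat Z_a=\operatorname{sign}\{S(X_a)-\hat\tau\},$$

with ties broken arbitrarily.

Replacing $y$ by $-y$ changes the sign of $S-\hat\tau$. To make the rounds agree, extend each $y$ by zeros to a vector in $\mathbb R^n$, and orient it to have a nonnegative inner product with the vector from the first round.

## 4. Asymptotic results

We say that a bound involving a constant $C$ holds *with high probability* if, for every $c>0$, one can choose $C$ so that it fails with probability at most $n^{-c}$ for large $n$, uniformly over $\mathcal P(\delta,L)$. Polynomially many such bounds therefore hold simultaneously. Constants may change from line to line.

### 4.1. Estimated marginal covariance operators

In this subsection, expectations refer to a new pair $(X,Z)$, with the pilot fold held fixed. Let $\theta=E[Z\Phi(X)]$.

**Lemma 2.** *With high probability, for all $i$, all retained $j$, and all $t\ge t_0$,*

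$$E[\Phi_i(X)\Phi_i(X)^{\mathsf T}]\preceq(1+C\epsilon)\operatorname{Id},\tag{4}$$

$$\hat\lambda_{ij}\le(1+C\epsilon)\lambda_j,\qquad\sum_{i,j}(1-t/\hat\lambda_{ij})_+\theta_{ij}^2\ge p\{(1-C\epsilon)\delta^2-(1+C\epsilon)tL^2\}.\tag{5}$$

**Proof of Lemma 2.** We use an inequality of Oliveira [16]. Let $Y_1,\ldots,Y_k$ be i.i.d. vectors with $\|Y_1\|^2\le B$ and $\|E(Y_1\otimes Y_1)\|\le1$. For $0<x\le1$, the average of the $Y_a\otimes Y_a$ is within $x$ of its mean in operator norm, except with probability $(2k)^2\exp\{-kx^2/(24B)\}$. The bound is free of the dimension, so it holds in a separable Hilbert space.

Let $m_i=E\kappa_i(\cdot,X^i)$. Apply the inequality to $(\Sigma_i+t_0)^{-1/2}\{\kappa_i(\cdot,X^i)-m_i\}$, for which $B=4/t_0$ and $kt_0\asymp\ell^3$. The bounded differences inequality also gives $\|\hat m_i-m_i\|^2\le C\epsilon^2t_0$ with high probability. Together these show that, for all $i$ and all $h,h'\in\mathfrak M_i$,

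$$|\langle h,(\hat\Sigma_i-\Sigma_i)h'\rangle|\le C\epsilon\|h\|_*\|h'\|_*,\qquad\text{where }\|h\|_*^2=\langle h,(\Sigma_i+t_0)h\rangle.\tag{6}$$

If $h$ lies in the span of the retained eigenfunctions, then $t_0\|h\|^2\le\langle h,\hat\Sigma_ih\rangle$. For such $h$, (6) gives

$$\langle h,\Sigma_ih\rangle+\langle h,\hat m_i-m_i\rangle^2\le(1+C\epsilon)\langle h,\hat\Sigma_ih\rangle,\qquad\|h\|_*^2\le3\langle h,\hat\Sigma_ih\rangle.\tag{7}$$

The first of these inequalities is (4). By (6) and the min–max principle, $\hat\lambda_{ij}\le(1+C\epsilon)\lambda_j+C\epsilon t_0$. Since $t_0<\hat\lambda_{ij}$, the first part of (5) follows.

Next, $E[Z\kappa_i(\cdot,X^i)]=\Sigma_ih_i$, so $\theta_{ij}=\hat\lambda_{ij}^{-1/2}\langle\hat\phi_{ij},\Sigma_ih_i\rangle$. Replacing $\Sigma_i$ by $\hat\Sigma_i$ gives $\theta'_{ij}=\hat\lambda_{ij}^{1/2}\langle\hat\phi_{ij},h_i\rangle$. By (6) and (7), the $i$th blocks satisfy $|\theta_i-\theta_i'|\le C\epsilon\|h_i\|_*$ and $|\theta'_i|\le2\|h_i\|_*$. Therefore

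$$\begin{aligned}\sum_j(1-t/\hat\lambda_{ij})_+\theta_{ij}^2&\ge\sum_j(\hat\lambda_{ij}-t)_+\langle\hat\phi_{ij},h_i\rangle^2-C\epsilon\|h_i\|_*^2\\&\ge\langle h_i,\hat\Sigma_ih_i\rangle-t\|h_i\|^2-C\epsilon\|h_i\|_*^2\\&\ge(1-C\epsilon)\langle h_i,\Sigma_ih_i\rangle-(1+C\epsilon)t\|h_i\|^2.\end{aligned}$$

Since $\langle h_i,\Sigma_ih_i\rangle=E[g_i(X^i)^2]$, summing over $i$ completes the proof. □

### 4.2. Concentration of the additive Gram matrix

Condition on a pilot fold satisfying (4). Condition also on the vector $\mathbf z$ of training labels, and suppose that $|\mathbf 1^{\mathsf T}\mathbf z|\le\epsilon N$, which holds with high probability. Write

$$\Phi(X_a)=E\Phi(X)+Z_a\theta+\xi_a,$$

and let $\Xi$ be the $N\times d$ matrix with rows $\xi_a^{\mathsf T}$. The $Np$ blocks $\xi_a^i$ are independent and centered, with $|\xi_a^i|^2\le16/t_0$. The densities in (2) are at most 2, so (4) gives $\operatorname{cov}(\xi_a^i)\preceq3\operatorname{Id}$.

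Because the important values of $I$ are $O(\log n)$, we need matrix bounds without logarithmic factors.

**Lemma 3.** *Let $T$ be a nonrandom matrix with $d$ rows and at most $\max(d,N)$ columns. With high probability,*

$$\|\Xi T\|\le C(\|T\|_F+\sqrt N\|T\|).$$

**Proof of Lemma 3.** We use the norm universality theorem of Brailovskaya and van Handel [3, Section 2], applied to a self-adjoint dilation and combined with Gaussian concentration. Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $R$. Let $Y^G$ be the centered Gaussian matrix whose entries have the same covariances as those of $Y$. Put

$$\sigma^2=\max(\|EYY^{\mathsf T}\|,\|EY^{\mathsf T}Y\|),\qquad\sigma_*^2=\sup_{|u|=|v|=1}E(u^{\mathsf T}Yv)^2.$$

Then, for $x>0$, except with probability $(d_1+d_2+1)e^{-x}$,

$$\|Y\|\le E\|Y^G\|+C(\sigma_*x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx).$$

Take $Y=\Xi T$, with one summand for each block $\xi_a^i$. Then

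$$R\le4\sqrt n\,\ell^{-2}\|T\|,\qquad\sigma^2\le3\max(\|T\|_F^2,N\|T\|^2),\qquad\sigma_*^2\le3\|T\|^2.$$

The rows of $Y^G$ are independent, with covariance at most $3T^{\mathsf T}T$. Adding independent Gaussian rows to reach this covariance cannot decrease the expected norm. Chevet's inequality therefore gives $E\|Y^G\|\le\sqrt3(\|T\|_F+\sqrt N\|T\|)$. Since $\log(d+N)=O(\ell)$, the choice $x=C\ell$ proves the lemma. □

Put $s(u)=\sum_{i,j}u_{ij}\theta_{ij}^2$.

**Lemma 4.** *Fix $u\in[0,1]^d$ and let $U=\operatorname{diag}(u)$. With high probability,*

$$|\Xi U\theta|\le C\sqrt{Ns(u)},\qquad\|\operatorname{off}(\Xi U\Xi^{\mathsf T})\|\le CN\{\sqrt{D(u)}+1\},\tag{8}$$

$$\|G_u-s(u)\mathbf z\mathbf z^{\mathsf T}\|\le CN\{\epsilon s(u)+\sqrt{s(u)}+\sqrt{D(u)}+1\}.\tag{9}$$

**Proof of Lemma 4.** The first bound is Lemma 3 with $T=U\theta$.

For the second, let $\Xi'$ be an independent copy of $\Xi$. The decoupling inequality of [6] gives a universal $C$ such that, for all $x>0$,

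$$P\{\|\operatorname{off}(\Xi U\Xi^{\mathsf T})\|\ge Cx\}\le C\,P\{\|\operatorname{off}(\Xi U\Xi'^{\mathsf T})\|\ge x\}.$$

Deleting the diagonal at most doubles the norm. Apply Lemma 3 conditionally on $\Xi'$, with the $N$-column matrix $T=U\Xi'^{\mathsf T}$, and then apply it to $\Xi'U$. This gives

$$\|\Xi U\Xi'^{\mathsf T}\|\le C\sqrt N\|\Xi'U\|\le C\sqrt N(\|U\|_F+\sqrt N),$$

which proves (8).

The map $\mathcal U$ removes every term of the Gram matrix that involves $E\Phi(X)$. With $q=\Xi U\theta$, it follows that

$$G_u=\mathcal U\big[\operatorname{off}\{s(u)\mathbf z\mathbf z^{\mathsf T}+\mathbf zq^{\mathsf T}+q\mathbf z^{\mathsf T}+\Xi U\Xi^{\mathsf T}\}\big].$$

For $M=\operatorname{off}(\mathbf z\mathbf z^{\mathsf T})$, each $c_a$ is $O(\epsilon)$, so $\|\mathcal U(M)-\mathbf z\mathbf z^{\mathsf T}\|\le C\epsilon N$. The other terms are bounded by (8). □

### 4.3. Error of the nonlinear additive principal component

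**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $I\to\infty$. For every $c>0$, the procedure of Section 3 satisfies*

$$\sup_{\mathcal P(\delta,L)}E[\operatorname{err}(\hat Z)]\le\exp\{-(1-o(1))I/2\}+O(n^{-c}).$$

**Proof of Theorem 1.** Consider one round. For a candidate $w$, write $W=\operatorname{diag}(w)$, $D=D(w)$, and

$$s_*=s(2w-w^2),\qquad\Gamma=s_*-D,\qquad r=\epsilon(s_*+D)+\sqrt{s_*}+\sqrt D+1.$$

Note that $s(w^2)\le s(w)\le s_*\le2s(w)$ and $D(2w-w^2)\le4D$.

Let $q_z=E(|W\xi_a|^2\mid Z_a=z)$. The variable $|W\xi_a|^2$ is a sum of $p$ independent terms in $[0,16/t_0]$. Bernstein's inequality and (4) give, with high probability,

$$|W\xi_a|^2\le(1+\epsilon)q_{Z_a}+\frac{C\ell}{\epsilon t_0}\le(1+\epsilon)q_{Z_a}+N,\qquad\frac{q_1+q_{-1}}2\le(1+C\epsilon)ND.\tag{10}$$

We work on the event that (4) and (5) hold, that (8) and (9) hold for $u\in\{w,w^2,2w-w^2\}$, and that (10) holds, for all candidates and all training subjects. By (9) and Weyl's inequality,

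$$|\Lambda(w)-(\Gamma-\sqrt\epsilon D-D^{2/3})|\le Cr.\tag{11}$$

*Step 1: some candidate has a large criterion.* Fix a small $\eta>0$. For large $n$, (11) implies

$$\Lambda(w)\ge(1+\eta)\Big\{(1-2\eta)s_*-\frac1n\sum_{i,j}w_{ij}^2\Big\}-C_\eta.\tag{12}$$

By Lemma 1(iii), there is a pair $(A,t)$ with

$$A\{(1-3\eta)\delta^2-(1+3\eta)tL^2\}-\frac1n\sum_jw_{A,t}(\lambda_j)^2\ge(1-C\eta)J.\tag{13}$$

Necessarily $t<\delta^2/L^2$ and $A\ge J/(2\delta^2)$. Summability gives $K(\delta^2)\le C/\delta^2$. Hence $nA\to\infty$, by Lemma 1(ii) and Assumption 2.

We may thus round $A$ down to a grid point $A'$, and round $\max\{(1+\eta)t,t_0\}$ up to a grid point $t'$. Each changes by a factor of at most $e^\epsilon$. By (5) and $t_0=o(\delta^2)$, the candidate given by $(A',t')$ satisfies

$$w_{ij}\le w_{A,t}(\lambda_j),\qquad s_*\ge pA\{(1-\eta)\delta^2-(1+2\eta)tL^2\}.$$

For this candidate, (12) and (13) give $\Lambda(w)\ge(1-C\eta)I-C_\eta$. Since $\eta$ is arbitrary,

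$$\Lambda(\hat w)\ge(1-o(1))I.$$

*Step 2: the selected candidate has a large signal.* From now on, all quantities refer to $w=\hat w$. Substituting $s_*\le|\Gamma|+D$ in (11), we obtain

$$\Lambda(w)\le\Gamma+C(\epsilon|\Gamma|+|\Gamma|^{1/2}+1)-\tfrac12(\sqrt\epsilon D+D^{2/3}).$$

The left side tends to infinity. Hence $\Gamma\ge(1-o(1))\Lambda(w)$ and $\sqrt\epsilon D+D^{2/3}\le3\Gamma$. In particular, $\epsilon D\le3\sqrt\epsilon\,\Gamma$ and $\sqrt D\le(3\Gamma)^{3/4}$. It follows that

$$\Gamma\ge(1-o(1))I,\qquad r=o(\Gamma),\qquad\max(\Gamma,D)\le s_*\le2s(w).\tag{14}$$

*Step 3: the loadings.* By (9) and the Davis–Kahan theorem, one orientation of $y$ satisfies

$$|y-\mathbf z|\le C\sqrt N\,r/s(w)=o(\sqrt N).\tag{15}$$

We use this orientation for the moment. It does not depend on the test fold. The leading eigenvalue of $G_w$ is positive and $G_w\mathbf 1=0$, so $y^{\mathsf T}\mathbf 1=0$. Thus

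$$\beta=\frac{y^{\mathsf T}\mathbf z}NW\theta+\frac1NW\Xi^{\mathsf T}y.$$

By (8) and (15), $\theta^{\mathsf T}\beta\ge s(w)-Cr$. Expanding $|\beta|^2$ and using (8) with $u=w^2$ gives

$$|\beta|^2\le s(w^2)+Cr+\frac1{N^2}\sum_ay_a^2|W\xi_a|^2.$$

By (15), each class carries at most a fraction $1/2+C\{\epsilon+r/s(w)\}$ of $\sum_ay_a^2$. By (10) and (14), the last term above is therefore at most $D+Cr$. In particular, $|\beta|^2\le Cs_*$. Using (4), we conclude that a new pair $(X,Z)$ satisfies

$$\sum_iE\{2Zf_i(X)-f_i(X)^2\}\ge2\theta^{\mathsf T}\beta-(1+C\epsilon)|\beta|^2\ge\Gamma-Cr,\qquad\sum_iE[f_i(X)^2]\le Cs_*.\tag{16}$$

*Step 4: the labels.* Condition on the pilot and training data. Let $\tau_+=E(S_+\mid Z=1)$ and $\tau_-=E(S_-\mid Z=-1)$. For $z=\pm1$,

$$e^{-z\psi_i}=\sqrt{1+f_i^2}-zf_i\le1-zf_i+f_i^2/2.$$

Hence, by (16),

$$\tau_+-\tau_-=2\sum_iE(1-e^{-Z\psi_i})\ge\Gamma-Cr>0.$$

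Conditional independence and the inequality $x\le e^{x-1}$ give

$$E(e^{-S}\mid Z=1)\le e^{-\tau_+},\qquad E(e^S\mid Z=-1)\le e^{\tau_-}.$$

Put $\tau=(\tau_++\tau_-)/2$. By Markov's inequality, for $x\ge0$,

$$P\{Z(S-\tau)\le x\}\le\exp\{x-(\Gamma-Cr)/2\}.\tag{17}$$

It remains to compare $\hat\tau$ with $\tau$. Since $|e^{\pm\psi_i}-1|\le2|f_i|$, the variances of $S_+$ and $S_-$ within each class are at most $Cs_*\le Cr^2$. Also $S_+\le S_-$, so $E(S_+\mid Z=-1)\le\tau_-\le\tau_+$. Chebyshev's inequality gives, for a sufficiently large $C$,

$$P(S_+>\tau_++Cr)\le0.1,\qquad P(S_+\ge\tau_+-Cr)\ge0.45.$$

By Hoeffding's inequality, the upper quartile of $S_+$ in the test fold is within $Cr$ of $\tau_+$, except with probability $2e^{-m/C}$. In the same way, the lower quartile of $S_-$ is within $Cr$ of $\tau_-$. Thus $|\hat\tau-\tau|\le Cr$ with high probability. By (14) and (17), each test subject is misclassified with probability at most $\exp\{-(1-o(1))I/2\}+O(n^{-c})$.

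Finally, (15) holds in all rounds with high probability. The vectors $y$ so oriented, extended by zeros, are all within $o(\sqrt n)$ of $(Z_1,\ldots,Z_n)$. The rule of Section 3.4 therefore reproduces these orientations up to one common sign, which does not affect the loss. □

The same criterion also selects the bandwidths.

**Corollary 1.** *Suppose that polynomially many choices of $(\kappa_1,\ldots,\kappa_p)$ are given, and that (3) is maximized over these choices as well. Then the bound of Theorem 1 holds for the class $\mathcal P(\delta,L)$ defined by any one of them.*

**Proof of Corollary 1.** Step 1, applied to the choice that defines the class, bounds the maximum of $\Lambda$ from below. Steps 2–4 use only this bound, (4), and (8)–(10). The last four displays do not require the conditions in Definition 1, so they hold for all choices simultaneously with high probability. □

### 4.4. Minimax optimality

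The lower bound holds for every marginal distribution that admits small perturbations in the following sense.

**Assumption 3.** All pairs $(\mathscr H_i,\kappa_i)$ equal a fixed pair $(\mathscr H,\kappa)$, and the $\lambda_j$ are the eigenvalues of the kernel covariance operator of a distribution $\mu$ on $\mathscr H$. There are constants $r_0>0$ and $c_1<1$ such that $|h-E_\mu h|\le c_1$, $\mu$-almost everywhere, whenever $\|h\|\le L$ and $\operatorname{var}_\mu(h)\le r_0$.

The last condition holds for every $\mu$ if $L<1/2$. It holds for every $L$ if $\mu$ has compact support, because the RKHS ball is then relatively compact for uniform convergence on the support.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$,*

$$R_n\ge c_\eta\exp\{-(1+\eta)I/2\}.$$

*This remains true if the marginals are known to equal $\mu$. It also holds for the probability of misclassifying one subject when all the other labels are known.*

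**Proof of Theorem 2.** It suffices to obtain the bound with $C\eta$ in place of $\eta$, for small $\eta$.

*Step 1: a variance profile.* Apply Lemma 1(i) and (iii) with $(1+2\eta)\delta^2$ and $(1-2\eta)L^2$. This gives a feasible sequence of value at most $(1+C\eta)J$. After scaling down, its total mass is exactly $(1+2\eta)\delta^2$. Modify it in three ways.

1. Set $v_j=0$ whenever $\lambda_j<\eta\delta^2/L^2$. This removes mass at most $\eta\delta^2$.
2. Move every $v_j>1/(\eta n)$ to $v_0$. For these indices, $v_j\le(1+\eta)\chi(v_j)$.
3. Move $v_0$ to $v_1$. This does not increase the value, because $\chi'\le1$, and it adds $O(\delta^2)$ to $\sum_jv_j/\lambda_j$.

For large $n$, the resulting sequence satisfies

$$(1+\eta)\delta^2\le\sum_jv_j\le2\delta^2,\qquad\sum_j\frac{v_j}{\lambda_j}\le(1-\eta)L^2,\qquad V:=\sum_j\chi(v_j)\le(1+C\eta)J.$$

Moreover, since $\delta\to0$ and $n\delta^2\to\infty$,

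$$\rho:=\max_{j:\,v_j>0}\frac{v_j+1/n}{\lambda_j}\to0.$$

*Step 2: the prior.* Let $\phi_j$ be the normalized eigenfunctions of the covariance operator of $\mu$, and let $e_j=(\phi_j-E_\mu\phi_j)/\sqrt{\lambda_j}$. The $e_j$ are centered and orthonormal in $L_2(\mu)$. By Bessel's inequality in the RKHS, $\sum_j\lambda_je_j(x)^2\le4$.

Take independent $\vartheta_j\sim N(0,v_j)$, and condition them on the event

$$\sum_j\vartheta_j^2/\lambda_j\le L^2,\qquad\sum_j\vartheta_j^2\le r_0.$$

This event has probability tending to one, since the first sum has mean at most $(1-\eta)L^2$ and variance at most $2\rho L^2$, and the second has mean at most $2\delta^2$. Put $g=\sum_j\vartheta_je_j$, so that $|g|\le c_1$. Let $g_1,\ldots,g_p$ be independent copies of $g$, and let $\mu_i=\mu$.

Conditions 1 and 2 of Definition 1 hold surely. The nonnegative variable $\int g^2d\mu$ has mean at least $(1+\eta/2)\delta^2$ and second moment at most $C\delta^4$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that condition 3 fails with prior probability at most

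$$\exp(-\eta^2p/C).\tag{18}$$

The conditioning at most doubles the expectation of a nonnegative variable. Hence $E[g(x)^2]\le2\sum_jv_je_j(x)^2\le8\rho$ for all $x$. By the Cauchy–Schwarz inequality and the identity $v_j^2=\chi(v_j)(v_j+1/n)$,

$$E\int g^4d\mu\le6\int\Big(\sum_jv_je_j^2\Big)^2d\mu\le24\sum_j\frac{v_j^2}{\lambda_j}\le24\rho V.\tag{19}$$

*Step 3: the posterior mean.* Given $(X_a,Z_a)_{a\ge2}$, the functions $g_i$ remain independent, and the posterior of $g_i$ depends only on $(X_a^i,Z_a)_{a\ge2}$. Let $\bar g_i$ be its posterior mean. We claim that

$$E\int\bar g_i^2\,d\mu\le(1+C\rho)V.\tag{20}$$

The argument is a variant of the van Trees inequality [9], with a Stein kernel in place of the prior score. Fix $i$, and fix $j$ with $v_j>0$. The likelihood score for $\vartheta_j$ is

$$T_j=\sum_{a\ge2}\frac{Z_ae_j(X_a^i)}{1+Z_ag_i(X_a^i)}.$$

It has conditional mean zero given $\vartheta$, and

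$$ET_j^2=(n-1)\,E\int\frac{e_j^2}{1-g^2}\,d\mu\le n':=(1+C\rho)n.$$

Given the other coefficients, $\vartheta_j$ is $N(0,v_j)$ truncated to a symmetric interval $[-b,b]$. Integration by parts gives, for smooth $F$,

$$E[\vartheta_jF(\vartheta)]=E[\zeta\,\partial_jF(\vartheta)],\qquad\zeta=v_j\big[1-\exp\{(\vartheta_j^2-b^2)/(2v_j)\}\big]\in[0,v_j].$$

In particular, $E\vartheta_j^2\le v_j$.

Let $\bar\vartheta_j$ be the posterior mean, and set $F(\vartheta)=E(\bar\vartheta_j\mid\vartheta)$ and $Q=E\bar\vartheta_j^2$. Then $Q=E(\vartheta_jF)$, so $EF^2\ge Q^2/v_j$. Also $\partial_jF=E\{(\bar\vartheta_j-F)T_j\mid\vartheta\}$. Therefore

$$Q^2=\big[E\{\zeta(\bar\vartheta_j-F)T_j\}\big]^2\le v_j^2n'(Q-EF^2)\le v_j^2n'(Q-Q^2/v_j).$$

Rearranging gives $Q\le n'v_j^2/(1+n'v_j)\le(1+C\rho)\chi(v_j)$. Summing over $j$ proves (20).

*Step 4: classifying one subject.* The density in (2) is linear in $g_i$. Hence, given $(X_a,Z_a)_{a\ge2}$ and $Z_1=z$, the density of $X_1$ with respect to $\mu^{\otimes p}$ is exactly $\prod_i\{1+z\bar g_i(x^i)\}$.

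Let $\tilde X\sim\mu^{\otimes p}$ be independent of everything else, and put $U_i=\bar g_i(\tilde X^i)$. The Bayes error for $Z_1$, given all the curves and all the other labels, is

$$B_n=\frac12E\min_{z=\pm1}\prod_i(1+zU_i)=\frac12E\exp\Big\{\frac12\sum_i\log(1-U_i^2)-\Big|\sum_i\operatorname{artanh}U_i\Big|\Big\}.$$

The $U_i$ are centered and uncorrelated, and $|U_i|\le c_1$. By (19), (20) and Jensen's inequality,

$$EU_i^2\le(1+C\rho)V,\qquad EU_i^4\le24\rho V,\qquad E|U_i|^3\le C\sqrt\rho\,V.$$

On $[-c_1,c_1]$ we have $\log(1-x^2)\ge-x^2-Cx^4$ and $|\operatorname{artanh}x-x|\le C|x|^3$. A further application of Jensen's inequality gives

$$B_n\ge\frac12\exp\big\{-(1+C\sqrt\rho)\,pV/2-C\sqrt{pV}\big\}\ge c_\eta\exp\{-(1+C\eta)I/2\}.$$

Since $I\le p\delta^2=o(p)$, the probability in (18) is $o(B_n)$. This proves the assertion about one subject.

*Step 5: clustering.* Given any $\hat Z$, define

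$$\tilde Z_a=\hat Z_a\operatorname{sign}\Big(\sum_{b\ne a}\hat Z_bZ_b\Big),$$

with $\operatorname{sign}(0)=1$. This rule does not use $Z_a$, so its error probability under the prior is at least $B_n$.

If $|\sum_b\hat Z_bZ_b|\ge2$, the proportion of errors of $\tilde Z$ equals $\operatorname{err}(\hat Z)$. Otherwise $\operatorname{err}(\hat Z)\ge1/3$. In both cases that proportion is at most $3\operatorname{err}(\hat Z)$. Consequently $R_n\ge B_n/3-\exp(-\eta^2p/C)$, which completes the proof. □

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

1. *(consistency) $R_n\to0$ if and only if $I\to\infty$.*
2. *(exact exponent) If $I\to\infty$ and $I=O(\log n)$, then $R_n=\exp\{-(1+o(1))I/2\}$.*
3. *(exact recovery) The minimax expected number of errors, $nR_n$, tends to zero if $\liminf I/\log n>2$, and to infinity if $\limsup I/\log n<2$.*

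*In each case the upper bound is attained by the procedure of Section 3.*

## 5. Examples

### 5.1. Polynomially decaying eigenvalues

Suppose that $\lambda_j\sim c_0j^{-\alpha}$ with $\alpha>1$. One instance is the random step function $X^i(s)=1\{s\le T\}$ in $L_2[0,1]$, with $T$ uniform. Its distribution has compact support, and the Gaussian kernel becomes $e^{-\gamma|T-T'|}$. The classical eigenvalues of this kernel give $\alpha=2$ and $c_0=2\gamma/\pi^2$.

**Corollary 2.** *If $n\delta^{2+2/\alpha}\to\infty$, then $I\sim p\delta^2$. If $n\delta^{2+2/\alpha}\to0$, then*

$$I\sim C_\alpha\,np\,\delta^{4+2/\alpha},\qquad C_\alpha=\frac{2(\alpha+1)}{(2\alpha+1)^{1+1/\alpha}(c_0L^2)^{1/\alpha}}.$$

*Under Assumptions 2 and 3, consistent clustering is possible if and only if*

$$\delta^2\big/\big\{p^{-1}+(np)^{-\alpha/(2\alpha+1)}\big\}\to\infty.$$

**Proof of Corollary 2.** In the first case, $A=1$ and $t=\eta\delta^2/L^2$ give $J\ge(1-\eta-o(1))\delta^2$ for every $\eta>0$, while $J\le\delta^2$.

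For the second case, note that $x/2\le1-\sqrt{1-x}\le x(1+x)/2$ on $[0,1]$. As $t\to0$,

$$H(t):=\sum_j(1-t/\lambda_j)_+^2\sim\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\Big(\frac{c_0}t\Big)^{1/\alpha}.$$

Using the lower bound $x/2$ and maximizing over $A\ge0$ gives $J\le\sup_{t<\delta^2/L^2}n(\delta^2-tL^2)^2/H(t)$. This supremum is asymptotically attained at $t=\delta^2/\{(2\alpha+1)L^2\}$, where its value is asymptotic to $C_\alpha n\delta^{4+2/\alpha}$. The corresponding $A=2n(\delta^2-tL^2)/H(t)$ tends to zero, so the upper bound $x(1+x)/2$ shows that $J$ has the same asymptotic value.

The last assertion follows from Lemma 1(ii) and Theorem 3. □

In the first regime the exponent $p\delta^2/2$ is the Chernoff exponent for weak signals, and not knowing the distributions costs nothing. In the second, $\delta^2$ is below the order $n^{-\alpha/(\alpha+1)}$ of Pinsker's risk for estimating one $g_i$, and $C_\alpha$ is the constant of the extremal problem in minimax testing [8,13]. Solving $I=2\log n$ gives the exact recovery thresholds

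$$\delta^2\sim\begin{cases}\dfrac{2\log n}p,&\log n\ll p\ll n^{\alpha/(\alpha+1)}\log n,\\[3mm]\Big(\dfrac{2\log n}{C_\alpha np}\Big)^{\alpha/(2\alpha+1)},&n^{\alpha/(\alpha+1)}\log n\ll p\le n^{1+1/\alpha-\eta},\end{cases}$$

for any fixed $\eta>0$. Assumption 2 holds at these thresholds.

### 5.2. Behavior of the unweighted components

In the setting of Section 5.1 and Assumption 3, let $k=K(\delta^2/L^2)$, so that $\lambda_k\sim\delta^2/L^2$. Take $\mu_i=\mu$ and $g_i=\delta e_k$ for all $i$. This model belongs to $\mathcal P(\delta,L)$ for large $n$.

The additive covariance operator of [21] has diagonal blocks $\Sigma_i$ and off-diagonal blocks $\delta^2\lambda_k\,\phi_k\otimes\phi_k$. The function $\sum_i\phi_k(X^i)$ is an eigenfunction with eigenvalue $\lambda_k\{1+(p-1)\delta^2\}$, and every additive function orthogonal to it is uncorrelated with $Z$. Meanwhile, $\lambda_1$ is an eigenvalue of multiplicity at least $p$.

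If $p\delta^4\to0$, the first $p$ population components for this kernel are therefore all uncorrelated with the label. For example, take $\alpha=2$, $p=n$ and $\delta^2=n^{-2/3}$. Then $p\delta^4\to0$, whereas $I\asymp n^{1/3}$, and the reweighted procedure recovers every label with probability tending to one.

## 6. Conclusion

We have found the exact minimax exponent for clustering in a high-dimensional nonparametric mixture of two product distributions, and shown that one nonlinear additive principal component attains it. At the level of the exponent, nothing is lost by using an additive spectral method, by estimating the marginal distributions, or by tuning without labels. The main changes to NAFPCA are the weights (1) and the penalty (3).

The results concern two equally likely classes with conditionally independent functions. We have not treated unequal proportions, more classes, or dependence between the functions within a class. The range $n\delta^2=O(\log^4n)$ also remains open. There the pilot fold is too small for Lemma 2 to cover the relevant eigenvalues, and ignorance of the marginal distributions may change the exponent.
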